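# THE EXACT PRICE OF LEARNING WHICH PARAMETERS TO SHARE IN SMOOTH, STRONGLY CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized federated methods increasingly decide during training which parameters to share. We determine what this decision costs when client losses are smooth and strongly convex with condition number $\kappa>1$. The benchmark is the best split that personalizes a fraction $p$ of the $d$ parameters. As $d\to\infty$, the threshold fraction $\hat p$ that an efficient method must personalize to match this benchmark satisfies
$$\frac{\hat p}{1-\hat p}=\kappa\,\frac{p}{1-p}.$$
Above the threshold, our deterministic method **GradeSF** matches the benchmark to accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds of exact gradients, with a constant depending on the margin. It needs the curvature bounds only among models with few personal parameters. Below the threshold, every method needs $e^{\Omega(d)}$ oracle queries in the worst case, and no polynomial-time method succeeds from the source code of the losses unless NP = RP. The results also cover ordinary sparse convex optimization, where they give the optimal sparsity constant together with acceleration. Finally, for a fixed number of clients and arbitrary bounded per-parameter sharing costs, we give a necessary and sufficient condition for matching the best sharing pattern with subexponentially many queries.

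## 1 INTRODUCTION

Federated learning trains models on data that remain with the clients (McMahan et al., 2017). When those data differ, a common remedy is to share some parameters and keep the others personal (Arivazhagan et al., 2019; Collins et al., 2021). Convergence is well understood once the split is given, both with a server (Pillutla et al., 2022) and without one (Liu et al., 2024).

Choosing the split is less well understood. GeoSF (Anonymous, 2026) makes this choice for each parameter during training. It ranks parameters by cross-client variance and sign agreement, shares the stable ones, and gives them a smaller learning rate. Its experiments are favorable. However, its convergence theorem holds the two blocks fixed and does not compare one split with another. Two questions remain: **1)** Can a learned split match the best split, and how many extra personal parameters does this take? **2)** What is achievable when each parameter may also choose *with whom* it is shared?

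We answer the first question exactly for smooth, strongly convex losses. Not knowing the split multiplies the *odds* of being personal by the condition number. For example, with $\kappa=4$, matching the best split with 10% personal parameters is easy with 31%. With 30%, it takes exponentially many queries in the worst case.

The method that reaches this threshold uses two ingredients of GeoSF, cross-client variance and two timescales, in a different arrangement. Variance sets a graded consensus strength for each parameter. The two learning rates belong to two copies of the whole model. Our contributions are as follows:

- **An accelerated method.** Under restricted smoothness and strong convexity, GradeSF matches the best $k$-parameter split using at most $\lceil(1+\delta)\kappa k\rceil$ personal parameters and $O(\sqrt{\kappa/\delta}\log(1/\varepsilon))$ exact gradient rounds (Theorem 1).
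- **Matching lower bounds.** The threshold is optimal unconditionally in the oracle model, and for explicitly given losses unless NP = RP (Theorem 2).
- **A general criterion.** For smooth, strongly convex losses and a fixed number of clients, one inequality decides whether a given bounded per-parameter sharing cost can be matched (Theorem 3). This covers a separate mask on every edge of a connected graph.

## 2 RELATED WORK

**Learned personalization.** DisPFL (Dai et al., 2022) and GeoSF adapt masks during training. Recent statistical work separates shared from personal coefficients in models with linear structure, by penalization (She et al., 2026) or thresholding (Fan et al., 2026). We compare with the best split for general losses and assume no true sparse model.

**Sparse convex optimization.** Choosing a split is a group-sparse problem. The closest guarantees for matching the best $k$-sparse point are listed below. Each uses a condition number restricted to its own working sparsity.

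| Method | Output sparsity | Gradient rounds |
|---|---|---|
| Hard thresholding (Jain et al., 2014) | $O(\kappa^2k)$ | $O(\kappa\log\frac1\varepsilon)$ |
| Reciprocal thresholding (Liu & Barber, 2020) | $O(\kappa k)$ | $O(\kappa\log\frac1\varepsilon)$ |
| Regularized thresholding (Axiotis & Sviridenko, 2022) | $O(\kappa k)$ | $O(\kappa\log\frac1\varepsilon)$ |
| **GradeSF** (working sparsity $O(\kappa k/\delta)$) | $\lceil(1+\delta)\kappa k\rceil$ | $O(\sqrt{\kappa/\delta}\log\frac1\varepsilon)$ |

Liu & Barber (2020) show that iterating a single thresholding operator needs about $2\kappa k$ coordinates. Khanna & Kyrillidis (2018) analyze momentum for well-conditioned problems. We know of no earlier accelerated guarantee with $O(\kappa k)$ sparsity for arbitrary restricted condition numbers.

Axiotis & Sviridenko (2021) conjectured that linear dependence on $\kappa$ is necessary in polynomial time. Lin et al. (2026) rule out $\kappa^{1-\Omega(1)}$ for least squares under a small-set expansion hypothesis. Our hard losses are not quadratic, but our bounds have the exact constant and need no such hypothesis.

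**Techniques we build on.** Our penalty discretizes the $k$-support norm (Argyriou et al., 2012), which also underlies Boolean relaxations (Pilanci et al., 2015). Averaging random sparse vectors is Maurey's method (Pisier, 1981). The two-sequence scheme follows Nesterov (2004) and Tseng (2008). The envelope in Theorem 3 is the proximal hull (Rockafellar & Wets, 1998). The lower bounds adapt two ideas from submodular optimization: symmetry gaps (Vondrák, 2013) and their conversion to computational hardness by list decoding (Dobzinski & Vondrák, 2012).

## 3 METHODOLOGY

There are $M\ge2$ clients on a connected graph. Client $m$ has a differentiable loss $F_m:\mathbb R^d\to\mathbb R$. Let $\Theta\in\mathbb R^{M\times d}$ have the client models $\theta_m$ as rows. Matrix norms are Frobenius norms.

Write column $j$ as $\Theta_j=\bar\Theta_j+\Theta_j^\perp$, where every entry of $\bar\Theta_j$ equals the cross-client mean. Then $v_j(\Theta)=\|\Theta_j^\perp\|^2$ is $M$ times the cross-client variance. Parameter $j$ is *personal* if $v_j(\Theta)>0$ and *shared* otherwise. Let $\mathcal C_k$ be the set of matrices with at most $k$ personal parameters. For $1\le k\le d$, the benchmark is
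$$F_k^\star=\min_{\Theta\in\mathcal C_k}F(\Theta),\qquad F(\Theta)=\sum_{m=1}^MF_m(\theta_m).\tag{1}$$

### 3.1 Graded Consensus

*Hard consensus* $\mathcal H_s$ keeps the $s$ columns of largest variance and averages the rest. It is a Euclidean projection onto $\mathcal C_s$.

For $c\ge1$, let
$$\phi_c(p)=\frac{cp}{cp+1-p},\qquad p\in[0,1].$$
This increasing, concave function multiplies the odds $p/(1-p)$ by $c$.

Fix an integer $N\ge2$. An *allocation* is a vector $n\in\{0,\dots,N\}^d$ with $\sum_jn_j\le Nk$. *Graded consensus* is
$$\mathcal G_c(B)_j=\bar B_j+\phi_c(n_j/N)\,B_j^\perp,\qquad n\in\arg\max_{\text{allocations}}\sum_jv_j(B)\,\phi_c(n_j/N).\tag{2}$$
By concavity, assigning the $Nk$ units greedily finds $n$. The associated penalty is
$$V(X)=\min_{\text{allocations }n}\sum_j\Big(\frac N{n_j}-1\Big)v_j(X).\tag{3}$$
A term with $v_j=0$ is zero, and a term with $n_j=0<v_j$ is infinite. Thus $V$ vanishes on $\mathcal C_k$ and is finite exactly on $\mathcal C_{Nk}$.

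### 3.2 Two-Timescale Updates

Given curvature bounds $0<\mu\le L$, with $\kappa=L/\mu$, and a margin $\delta\in(0,1]$, set
$$q=\big\lceil\sqrt{10\kappa/\delta}\,\big\rceil,\qquad N=q^2,\qquad\tau=1/q,\qquad\beta=L/N,$$
$$\nu_f=\mu-\beta,\qquad\nu_s=\mu-3\beta,\qquad\nu_0=\mu-5\beta,\qquad K=L\tau+\nu_f.$$
Note that $\nu_0\ge\mu(1-\delta/2)\ge\mu/(1+\delta)$. Each client stores its row of a *slow* copy $X$, with learning rate $1/L$, and of a *fast* copy $Z$, with learning rate $1/K$.

**Algorithm 1: GradeSF**

**Input:** a common initialization $\Theta^0\in\mathcal C_0$, and $k,\mu,L,\delta,T$. Set $X^0=Z^0=\Theta^0$.

1. For $t=0,\dots,T-1$:
   - $Y=(X^t+\tau Z^t)/(1+\tau)$ and $A=(1-\tau)Z^t+\tau Y$.
   - $X^{t+1}=\mathcal G_{L/\nu_s}\big(Y-\nabla F(Y)/L\big)$.
   - $Z^{t+1}=\mathcal G_{K/\nu_f}\big((L\tau A+\nu_fY-\nabla F(Y))/K\big)$.
2. Let $X$ minimize $\Psi=F+\frac{\nu_0}2V$ among $X^0,\dots,X^T$.

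**Output:** $\hat\Theta=\mathcal H_s\big(X-\nabla F(X)/L\big)$, where $s=\lceil d\,\phi_{(1+\delta)\kappa}(k/d)\rceil$.

In each round, a client evaluates one gradient and one value of its own loss. The network sums $O(d)$ numbers, namely the loss values and the first two moments of each column. On a graph of diameter $D$, a spanning tree does this in $O(D)$ neighbor exchanges.

## 4 THEORETICAL ANALYSIS

**Assumption 1 (Curvature).** *Each $F_m$ is $\mu$-strongly convex and $L$-smooth.*

**Assumption 2 (Restricted Curvature).** *For all $X,Y\in\mathcal C_{2Nk}$,*
$$\tfrac\mu2\|X-Y\|^2\le F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle\le\tfrac L2\|X-Y\|^2.$$

Assumption 1 implies Assumption 2. The latter involves only $O(\kappa k/\delta)$ personal parameters at a time and does not require globally convex losses.

### 4.1 How Many Parameters Must Be Personal

**Theorem 1.** *Suppose Assumption 2 holds. The output of GradeSF has at most $\lceil d\,\phi_{(1+\delta)\kappa}(k/d)\rceil\le\lceil(1+\delta)\kappa k\rceil$ personal parameters, and*
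$$F(\hat\Theta)-F_k^\star\le2e^{-T/(2q)}\big(F(\Theta^0)-F_k^\star\big).$$

A *query* returns the value of one loss at one point, together with any derivatives that exist there.

**Theorem 2.** *Fix $M\ge2$, $0<\mu<L$, $p\in(0,1)$ and $0<\hat p<\phi_\kappa(p)$. Let $k=\lfloor pd\rfloor$, and consider algorithms whose output has at most $\hat pd$ personal parameters. There is $c_0>0$ such that:*

*(a) For all large $d$ and every randomized algorithm making at most $e^{c_0d}$ queries, some losses satisfying Assumption 1 force $F(\hat\Theta)\ge F_k^\star+c_0d$ with probability at least $1-e^{-c_0d}$.*

*(b) Let $\mu,L$ be rational, and let the losses be given as programs that compute values and gradients in time polynomial in the input length and the number of bits requested. Unless NP = RP, no randomized polynomial-time algorithm achieves $F(\hat\Theta)<F_k^\star+c_0d$ with probability at least $1/2$ on all such losses satisfying Assumption 1.*

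**Remark 1.** Letting $\delta\downarrow0$ shows that the threshold is exactly $\phi_\kappa(p)$. Since $\phi_\kappa(p)/p\to\kappa$ as $p\to0$, no fixed budget multiplier below $\kappa$ suffices. For fixed $\delta$, the round count in Theorem 1 has the order that first-order methods need in high dimension even with no split to learn (Nesterov, 2004).

**Remark 2.** Both theorems hold for ordinary sparse minimization of a single function. Take $M=1$ and define $\bar\Theta_j=0$. The proofs are unchanged, except that in Appendix B.2 one takes $e=1$, which halves the loss values.

For comparison, consider the *top-variance rule*, a simplified form of GeoSF's selection step. All parameters start shared. Each round takes one gradient step, with rate $\eta_s$ on shared parameters and $\eta_f$ on personal ones, and then applies $\mathcal H_s$.

**Proposition 1.** *Let $0<\eta_s<1$, $\eta_s\le\eta_f\le1$, $s\ge k$ and $\zeta\in(0,1)$. There are two quadratic losses, with Hessian eigenvalues in $[1-\zeta,1+\zeta]$, for which $F_k^\star\le s$ but every iterate of the top-variance rule started at zero has $F\ge(1-\zeta)k/\eta_s^2$.*

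**Remark 3.** This rule therefore needs $s\ge k/\eta_s^2$ even when $\kappa$ is arbitrarily close to 1. A shared parameter with a small learning rate cannot build up enough variance to become personal. The example adapts the known $\kappa^2$ obstruction for hard thresholding (Liu & Barber, 2020). It does not model GeoSF's sign score, distance weights or periodic synchronization.

### 4.2 What to Share and With Whom

Let $a,b:\mathbb R^M\to[0,\infty)$ be bounded costs for one column. They may depend arbitrarily on which clients hold equal values. The benchmark pays $a$ and the algorithm pays $b$:
$$\mathrm{Gap}(\hat\Theta)=F(\hat\Theta)+\sum_jb(\hat\Theta_j)-\inf_\Theta\Big[F(\Theta)+\sum_ja(\Theta_j)\Big].$$
Define the proximal hull
$$\langle a\rangle_\mu(\xi)=\inf\Big\{\mathbb E\,a(\Xi)+\tfrac\mu2\mathbb E\|\Xi-\xi\|^2:\ \Xi\text{ finitely supported},\ \mathbb E\,\Xi=\xi\Big\}.$$

**Theorem 3.** *Fix $M,a,b$ and $0<\mu<L$, and consider losses satisfying Assumption 1. Let $\Delta=F(\Theta^0)-\min F$.*

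*(a) If $\langle b\rangle_L\le\langle a\rangle_\mu$ everywhere, then $O\big(1+\sqrt{\kappa(\|a\|_\infty+\Delta/d)/\varepsilon}\big)$ gradient rounds suffice for $\mathrm{Gap}\le\varepsilon d$.*

*(b) Otherwise, there is $c_0>0$ such that, for all large $d$, every randomized algorithm with at most $e^{c_0d}$ queries has $\mathrm{Gap}\ge c_0d$ with probability at least $1-e^{-c_0d}$ on some instance with $\Theta^0=0$ and $\Delta=O(d)$.*

**Corollary 1 (Edge-wise masks).** *On a connected graph, let $\chi(\xi)$ count the edges whose endpoints have different values in $\xi$. Take $a=\lambda\chi$ and $b=\lambda'\chi$, with $\lambda,\lambda'>0$. Case (a) of Theorem 3 holds if $\lambda'\le\lambda/\lceil\kappa\rceil$, and case (b) holds if $\lambda'>\lambda/\kappa$.*

## 5 CONCLUSION

For smooth, strongly convex losses, learning which parameters to share multiplies the odds of personalization by exactly $\kappa$ in the worst case. Graded consensus on a slow and a fast copy approaches this limit at an accelerated rate. For general bounded per-parameter costs, a comparison of two proximal hulls separates easy problems from those needing exponentially many queries.

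## REFERENCES

Anonymous. Geometry-aware slow-fast learning for decentralized federated learning. Submission to ICLR 2027, 2026.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the k-support norm. *NeurIPS*, 2012.

M. G. Arivazhagan, V. Aggarwal, A. K. Singh, and S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818, 2019.

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.

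R. Dai, L. Shen, F. He, X. Tian, and D. Tao. DisPFL: Towards communication-efficient personalized federated learning via decentralized sparse training. *ICML*, 2022.

S. Dobzinski and J. Vondrák. From query complexity to computational complexity. *STOC*, 2012.

Z. Fan, X. Zhang, G. Li, and D. Wang. Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474, 2026.

V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

R. Khanna and A. Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. *AISTATS*, 2018.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. Preprint, 2026. (Cited from memory; no proof here depends on it.)

H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.

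Y. Liu, Y. Shi, Q. Li, B. Wu, X. Wang, and L. Shen. Decentralized directed collaboration for personalized federated learning. *CVPR*, 2024.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 2015.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

Y. She, Z. Hu, and Y. Sun. Range penalization: Theoretical insights with applications in federated learning. arXiv:2606.10916, 2026.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

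L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Computing*, 2013.

---

The appendix is organized as follows:

- Appendix A: Proof of Theorem 1.
- Appendix B: Proofs of Theorem 2 and Proposition 1.
- Appendix C: Proofs of Theorem 3 and Corollary 1.
- Appendix D: Limitations and future work.

## A CONVERGENCE ANALYSIS OF GRADESF

### A.1 Preliminary Lemmas

**Lemma 1.** *For $X\in\mathcal C_{Nk}$,*
$$V(X)=\min\Big\{\frac1N\sum_{i=1}^N\|P^i-X\|^2:\ P^i\in\mathcal C_k,\ \frac1N\sum_iP^i=X\Big\}.$$

*Proof.* Given such matrices, let $n_j$ count those in which column $j$ is personal. Then $n$ is an allocation. For $n_j>0$, Cauchy–Schwarz gives $\frac1N\sum_iv_j(P^i)\ge\frac N{n_j}v_j(X)$, while $n_j=0$ forces $v_j(X)=0$. Subtracting $v_j(X)$ and summing over $j$ shows that the variance of the $P^i$ is at least $V(X)$.

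Conversely, take an optimal allocation. List each index $j$ consecutively $n_j$ times, and deal the list cyclically into $N$ piles. Each pile receives at most $k$ indices, all distinct. Set $P^i_j=\bar X_j+(N/n_j)X_j^\perp$ if $j$ is in pile $i$, and $P^i_j=\bar X_j$ otherwise. These matrices have mean $X$ and variance $V(X)$. □

**Lemma 2.** *For $R\ge\nu>0$, $\mathcal G_{R/\nu}(B)$ minimizes $\frac R2\|X-B\|^2+\frac\nu2V(X)$.*

*Proof.* Minimize jointly over $X$ and the allocation in (3). For a fixed allocation, the problem is a separate quadratic in each column. With $\phi=\phi_{R/\nu}(n_j/N)$, its minimizer is $\bar B_j+\phi B_j^\perp$ and its value is $\frac R2(1-\phi)v_j(B)$. Minimizing the sum of these values gives (2). The same allocation attains $V$ at the output. □

For a reference point $Y$ and $\nu\ge0$, define
$$\ell_\nu(X)=F(Y)+\langle\nabla F(Y),X-Y\rangle+\tfrac\nu2\big(\|X-Y\|^2+V(X)\big).$$
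The next lemma substitutes for convexity of $\ell_\nu$.

**Lemma 3 (Mixing).** *Let $X,Z\in\mathcal C_{Nk}$ and $\alpha\in\{1/N,2/N,\dots,1\}$. There is a random $U\in\mathcal C_{Nk}$ with $\mathbb EU=(1-\alpha)X+\alpha Z$,*
$$\mathbb E\|U-\mathbb EU\|^2\le\frac\alpha N\big(V(X)+V(Z)\big),\qquad\mathbb E\,\ell_\nu(U)\le(1-\alpha)\ell_\nu(X)+\alpha\ell_\nu(Z).$$

*Proof.* Decompose $X$ and $Z$ optimally as in Lemma 1. Remove $\alpha N$ uniformly chosen terms of $X$. Independently, insert $\alpha N$ uniformly chosen terms of $Z$. Let $U$ be the mean of the resulting $N$ terms. Its expectation is as stated.

A sum of $\alpha N$ draws without replacement has variance at most $\alpha N$ times the population variance. Applying this to both draws and dividing by $N^2$ gives the first bound.

By Lemma 1, $\|U-Y\|^2+V(U)$ is at most the average of $\|P-Y\|^2$ over the terms $P$ of $U$. For the optimal decompositions of $X$ and $Z$, the corresponding relation is an equality. Taking expectations gives the second bound. □

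**Lemma 4 (Rounding).** *For $X\in\mathcal C_{Nk}$, the matrix $\hat\Theta=\mathcal H_s(X-\nabla F(X)/L)$ satisfies $F(\hat\Theta)\le\Psi(X)$.*

*Proof.* Let $c=(1+\delta)\kappa$, let $n$ attain $V(X)$, and put $\pi_j=\phi_c(n_j/N)$. Concavity and monotonicity give $\sum_j\pi_j\le d\phi_c(k/d)\le s$. The polytope $\{\pi\in[0,1]^d:\sum_j\pi_j\le s\}$ has integral vertices. Hence there is a random set $S$ with $|S|\le s$ and $\Pr(j\in S)=\pi_j$.

Set $U_j=\bar X_j+X_j^\perp/\pi_j$ for $j\in S$, and $U_j=\bar X_j$ otherwise. Then $U\in\mathcal C_s$, $\mathbb EU=X$, and
$$\mathbb E\|U-X\|^2=\sum_{j:\,n_j>0}\Big(\frac1{\pi_j}-1\Big)v_j(X)=\frac{V(X)}c.$$
The matrix $\hat\Theta$ minimizes $F(X)+\langle\nabla F(X),U-X\rangle+\frac L2\|U-X\|^2$ over $U\in\mathcal C_s$. Since $s\le Nk$, Assumption 2 gives $F(\hat\Theta)\le F(X)+\frac L{2c}V(X)$. Finally, $L/c=\mu/(1+\delta)\le\nu_0$. □

### A.2 One-Round Descent

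Assumption 2 makes $F$ coercive on the closed set $\mathcal C_k$, so a minimizer $\Theta^\star$ in (1) exists. Define
$$\Phi=F+\tfrac{\nu_s}2V-F_k^\star,\qquad D(Z)=\tfrac\beta2(1-\tau^2)\|Z-\Theta^\star\|^2.$$
Write $(X,Z)$ and $(X^+,Z^+)$ for consecutive iterates. They lie in $\mathcal C_{Nk}$, so $Y\in\mathcal C_{2Nk}$ and Assumption 2 applies below.

**Lemma 5.** $\displaystyle\Phi(X^+)+D(Z^+)\le(1-\tau)\Phi(X)+\frac{\beta\tau}2V(X)+\frac{D(Z)}{1+\tau}.$

*Proof.* **Slow copy.** By Lemma 2, $X^+$ minimizes $\ell_{\nu_s}(U)+\frac{L-\nu_s}2\|U-Y\|^2$. By Assumption 2, the minimum is at least $\Phi(X^+)+F_k^\star$.

Compare with the mixture of $X$ and $Z^+$ from Lemma 3, with $\alpha=\tau=q/N$. The definitions of $Y$ and $A$ give $Y=(1-\tau)X+\tau A$, so $\mathbb EU-Y=\tau(Z^+-A)$. Using $L\tau^2=L/N=\beta$,
$$\Phi(X^+)+F_k^\star\le(1-\tau)\ell_{\nu_s}(X)+\tau\ell_{\nu_s}(Z^+)+\frac\beta2\|Z^+-A\|^2+\frac{\beta\tau}2\big(V(X)+V(Z^+)\big).$$
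Since $\nu_s\le\mu$, we have $\ell_{\nu_s}(X)\le\Phi(X)+F_k^\star$. Since $\nu_f-\nu_s=2\beta$, we have $\ell_{\nu_s}(Z^+)\le\ell_{\nu_f}(Z^+)-\beta V(Z^+)$. With $J(U)=\tau\ell_{\nu_f}(U)+\frac\beta2\|U-A\|^2$, it follows that
$$\Phi(X^+)\le(1-\tau)\Phi(X)+J(Z^+)-\tau F_k^\star+\frac{\beta\tau}2\big(V(X)-V(Z^+)\big).\tag{4}$$

**Fast copy.** Completing the square and applying Lemma 2 shows that $Z^+$ minimizes $J$. Compare with the mixture of $Z^+$ and $\Theta^\star$, with $\alpha=1/N$. Since $V(\Theta^\star)=0$,
$$J(Z^+)\le(1-\alpha)J(Z^+)+\alpha J(\Theta^\star)-\frac\beta2\alpha(1-\alpha)\|Z^+-\Theta^\star\|^2+\frac{\beta\alpha}{2N}V(Z^+).$$
Rearranging and dividing by $\alpha=\tau^2$ gives
$$J(Z^+)\le J(\Theta^\star)-D(Z^+)+\frac{\beta\tau^2}2V(Z^+).\tag{5}$$

**Benchmark.** Assumption 2 gives $\ell_{\nu_f}(\Theta^\star)\le F_k^\star-\frac\beta2\|\Theta^\star-Y\|^2$. By convexity, $\|\Theta^\star-A\|^2\le(1-\tau)\|\Theta^\star-Z\|^2+\tau\|\Theta^\star-Y\|^2$. Therefore
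$$J(\Theta^\star)\le\tau F_k^\star+\frac{D(Z)}{1+\tau}.\tag{6}$$
Add (4), (5) and (6). The coefficient of $V(Z^+)$ is $\beta(\tau^2-\tau)/2\le0$, which proves the lemma. □

### A.3 Proof of Theorem 1

The bound on the number of personal parameters holds by construction, since $\phi_c(p)\le cp$. If $\Psi(X^t)\le F_k^\star$ for some $t\le T$, Lemma 4 finishes the proof.

Otherwise, the identity $\Psi-F_k^\star=\Phi-\beta V$ gives $\beta V(X^t)<\Phi(X^t)$ for every $t\le T$. Put $E_t=\Phi(X^t)+D(Z^t)$. Lemma 5 and $1/(1+\tau)\le1-\tau/2$ yield $E_{t+1}\le(1-\tau/2)E_t$. Hence
$$\Psi(X^T)-F_k^\star\le E_T\le e^{-T/(2q)}E_0.$$

The whole line through $\Theta^\star$ and $\Theta^0$ lies in $\mathcal C_k$, so $\langle\nabla F(\Theta^\star),\Theta^0-\Theta^\star\rangle=0$. Assumption 2 then gives $D(\Theta^0)\le\frac\mu2\|\Theta^0-\Theta^\star\|^2\le F(\Theta^0)-F_k^\star$. Thus $E_0\le2(F(\Theta^0)-F_k^\star)$, and Lemma 4 completes the proof. □

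## B LOWER BOUNDS

### B.1 Hiding a Direction of Low Curvature

Fix $z,\xi\in\mathbb R^M$ and $\gamma\in(0,1)$ small enough that $L'=L/(1+\gamma)>\mu$. Given $P\in\mathbb R^{M\times d}$, let $r_m=(P_{mj}-\xi_m)_{j\le d}$. Put $w_m=r_m/\|r_m\|$, or $w_m=0$ if $r_m=0$. Define
$$h_m(x)=\langle w_m,x\rangle-\gamma\|x\|-1,\qquad F_m^P(\theta)=\frac{L'}2\|\theta-z_m\mathbf1\|^2-\frac{L'-\mu}2\big[h_m(\theta-\xi_m\mathbf1)\big]_+^2.\tag{7}$$
Let $Q(\Theta)=\frac{L'}2\sum_j\|\Theta_j-z\|^2$ be the sum of the quadratic parts.

**Lemma 6.** *The losses (7) satisfy Assumption 1.*

*Proof.* The function $h_m$ is concave, so $\{h_m>0\}$ is open and convex. On this set, write $\hat x=x/\|x\|$. The Hessian of $\frac12h_m^2$ there is
$$(w_m-\gamma\hat x)(w_m-\gamma\hat x)^\top-\gamma\frac{h_m(x)}{\|x\|}(I-\hat x\hat x^\top).$$
Since $\langle w_m,\hat x\rangle>\gamma$, we have $\|w_m-\gamma\hat x\|\le1$. Also $h_m(x)\le\|x\|$. The Hessian therefore lies between $-\gamma I$ and $I$.

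Along any line, $F_m^P$ is continuously differentiable and piecewise twice differentiable. Its second derivative in a unit direction lies in $[\mu,\,L'+\gamma(L'-\mu)]\subset[\mu,L]$. □

**Lemma 7.** *Let $\Xi\in\mathbb R^M$ be finitely supported with mean $\xi$, and let $\zeta>0$. For every small enough $\gamma$, there is $c_1>0$ such that the following holds for large $d$. Draw the columns of $P$ independently from the law of $\Xi$. For any algorithm making at most $e^{c_1d}$ queries, with probability at least $1-e^{-c_1d}$,*
$$F^P(\hat\Theta)=Q(\hat\Theta),\qquad F^P(P)\le d\Big(\frac L2\|\xi-z\|^2+\frac\mu2\mathbb E\|\Xi-\xi\|^2+\zeta\Big).\tag{8}$$
*The second bound holds for every $P$ whose empirical column distribution is supported on, and close enough to, that of $\Xi$.*

*Proof.* Let $\sigma_m^2=\mathrm{Var}(\Xi_m)$ and $\sigma^2=\sum_m\sigma_m^2$. We have
$$F^P(P)=Q(P)-\frac{L'-\mu}2\sum_m\big[(1-\gamma)\|r_m\|-1\big]_+^2.$$
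As $d\to\infty$ and the empirical column distribution approaches that of $\Xi$, $F^P(P)/d$ tends to
$$\frac{L'}2\big(\|\xi-z\|^2+\sigma^2\big)-\frac{L'-\mu}2(1-\gamma)^2\sigma^2\le\frac L2\|\xi-z\|^2+\frac\mu2\sigma^2+L\gamma\sigma^2.$$
Take $L\gamma\sigma^2\le\zeta/2$. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(d)}$, the second bound in (8) holds and $\|r_m\|^2\ge\sigma_m^2d/2$ for all $m$.

For the first claim, fix the algorithm's random seed and run it on the quadratic parts alone. Count the rows of its output as $M$ further queries. These points do not depend on $P$.

Consider a query $\theta$ to client $m$, and put $x=\theta-\xi_m\mathbf1$. If $x=0$ or $\sigma_m=0$, then $h_m(x)<0$. Otherwise, the entries of $r_m$ are independent, centered and bounded, so Hoeffding's inequality gives, uniformly in $x$,
$$\Pr\Big(\langle r_m,x\rangle>\gamma\sigma_m\sqrt{d/2}\,\|x\|\Big)\le e^{-\Omega(d)}.$$
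For small $c_1$, a union bound shows that $h_m<0$ at every query with the stated probability. Each loss then agrees with its quadratic part near every query. By induction, the run on $F^P$ is identical, and $F^P(\hat\Theta)=Q(\hat\Theta)$. □

### B.2 Proof of Theorem 2(a)

Choose a dyadic rational $p'\in(0,p)$ with $\phi:=\phi_\kappa(p')>\hat p$. Let $z=e:=(1,-1,0,\dots,0)$. Let $\Xi=(\phi/p')e$ with probability $p'$, and $\Xi=0$ otherwise, so that $\xi=\phi e$. Since $(1-p')/p'=\kappa(1-\phi)/\phi$,
$$\frac L2\|\xi-z\|^2+\frac\mu2\mathbb E\|\Xi-\xi\|^2=L(1-\phi)^2+\mu\phi^2\frac{1-p'}{p'}=L(1-\phi).$$
With probability $1-e^{-\Omega(d)}$, $P\in\mathcal C_k$ and (8) holds. Every shared column is at squared distance at least 2 from $e$. Therefore
$$F_k^\star\le\big(L(1-\phi)+\zeta\big)d,\qquad Q(\hat\Theta)\ge L'(1-\hat p)\,d.\tag{9}$$
For small $\zeta$ and $\gamma$, the second bound exceeds the first by $\Omega(d)$. Since $F^P(\hat\Theta)=Q(\hat\Theta)$, averaging over $P$ yields a fixed hard instance. □

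### B.3 Proof of Theorem 2(b)

We use two published facts.

- **Unique solutions** (Valiant & Vazirani, 1986). If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability at least $1/2$, then NP = RP.
- **List decoding** (Guruswami & Sudan, 2000). For each fixed $\omega>0$, there is a polynomial-time encoding $u\mapsto C(u)\in\{\pm1\}^n$, with $|u|\le n\le\mathrm{poly}(|u|)$, and a deterministic polynomial-time decoder. Given $y\in\{\pm1\}^n$, the decoder lists all $u$ with $\langle y,C(u)\rangle\ge\omega n$.

Replacing $C(u)$ by $(C(u),-C(u))$ and decoding the halves separately, we may assume that every codeword has zero sum.

**Decoding real vectors.** Fix $\alpha>0$. Suppose $\|x\|^2=n$ and $\langle x,C(u)\rangle\ge\alpha n$. Clipping the entries of $x$ to $[-2/\alpha,2/\alpha]$ changes the inner product by at most $\alpha n/2$. The clipped vector equals $(2/\alpha)\,\mathbb E\,\mathrm{sign}(x-t\mathbf1)$, with $t$ uniform on that interval. So one of the at most $n+1$ threshold words of $x$ has inner product at least $\alpha^2n/4$ with $C(u)$.

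Threshold words do not depend on the scale of $x$. Taking $\omega=\alpha^2/4$ and treating both $x$ and $-x$, we can list in polynomial time all $u$ with $|\langle x,C(u)\rangle|>\alpha\sqrt n\|x\|$.

**The planted split.** Write $p'=|B|/2^l$ with $B\subset\{\pm1\}^l$. Index the $d=n^l$ parameters by $[n]^l$. For a codeword $y=C(u)$, let
$$S_u=\{(i_1,\dots,i_l):(y_{i_1},\dots,y_{i_l})\in B\}.$$
Then $|S_u|=p'd$. Let $P$ have column $(\phi/p')e$ on $S_u$ and zero elsewhere. Its empirical column distribution is exactly that of $\Xi$ in B.2, so (9) holds for large $d$.

Suppose $h_m(x)\ge0$ for some $m$. Then $m\in\{1,2\}$ and
$$|\langle x,\mathbf1_{S_u}-p'\mathbf1\rangle|>\gamma\sqrt{p'(1-p')d}\,\|x\|.\tag{10}$$
The martingale expansion on the uniform cube gives $\mathbf1_B(\epsilon)-p'=\sum_{t=1}^l\epsilon_t\,g_t(\epsilon_1,\dots,\epsilon_{t-1})$ with $|g_t|\le1$. So the left side of (10) is at most $\sum_\Lambda|\langle x_\Lambda,y\rangle|$, where $\Lambda$ ranges over the axis-parallel lines of $[n]^l$.

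By Cauchy–Schwarz, $\sum_\Lambda\sqrt n\|x_\Lambda\|\le l\sqrt d\|x\|$. Hence some line has $|\langle x_\Lambda,y\rangle|>\alpha\sqrt n\|x_\Lambda\|$, where $\alpha=\gamma\sqrt{p'(1-p')}/l$. Decoding all lines of $x$ therefore produces a list containing $u$.

**The reduction.** Take $\gamma$ rational. Given a formula with a unique satisfying assignment $u$, construct the following program for client $m$. On input $\theta$, it decodes all lines of $\theta-\xi_m\mathbf1$ and tests each candidate against the formula. If it finds $u$, it evaluates (7). Otherwise it evaluates the quadratic part, which is correct because $h_m<0$ there. The program computes $F_m^P$ and its gradient in polynomial time, and it is built without knowing $u$.

Run the supposed algorithm on these programs. By (9), with $c_0$ small, a successful output satisfies $F^P(\hat\Theta)<Q(\hat\Theta)$. Then $h_m(\hat\theta_m-\xi_m\mathbf1)>0$ for some $m$, and decoding recovers $u$. Thus NP = RP. □

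### B.4 Proof of Proposition 1

Index the two clients by $\sigma=\pm1$, and write $\theta=(x,y,u)\in\mathbb R^s\times\mathbb R^k\times\mathbb R$. For small $\epsilon>0$ with $k\epsilon^2\le\zeta$, put $u_*=1/(\epsilon\eta_s)$ and
$$F_\sigma=\tfrac12\|x-\sigma\mathbf1\|^2+\tfrac12\|y-\sigma\epsilon u\mathbf1\|^2+\tfrac12(u-u_*)^2.$$
The Hessians tend to $I$ as $\epsilon\to0$. Personalizing $y$, with $x=0$ and $u=u_*$, shows $F_k^\star\le s$.

Let $g_t=1-(1-\eta_s)^t$. We claim that after round $t$:

- client $\sigma$ has $x=\sigma\alpha_t\mathbf1$ with $\alpha_t\in[g_t,1]$;
- both clients have $y=0$ and the same value $u_t\in[0,u_*g_t]$.

This holds at $t=0$. The next gradient step gives $\alpha_{t+1}\in[g_{t+1},1]$ and
$$u_{t+1}=(1-\eta_s)u_t+\eta_s(u_*-k\epsilon^2u_t)\in[0,u_*g_{t+1}].$$
It moves each coordinate of $y$ to $\sigma\eta_s\epsilon u_t$, whose magnitude is at most $g_t<\alpha_{t+1}$. So $\mathcal H_s$ keeps $x$ and resets $y$ to zero, proving the claim. Consequently
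$$F\ge\min_u\big[k\epsilon^2u^2+(u-u_*)^2\big]=\frac k{\eta_s^2(1+k\epsilon^2)}\ge\frac{(1-\zeta)k}{\eta_s^2}.\qquad\square$$

## C GENERAL SHARING COSTS

By definition, $\langle a\rangle_\mu+\frac\mu2\|\cdot\|^2$ is the convex envelope of $a+\frac\mu2\|\cdot\|^2$. It is finite, hence continuous, and $0\le\langle a\rangle_\mu\le a$.

### C.1 Proof of Theorem 3

**(a)** Let $R(\Theta)=F(\Theta)+\sum_j\langle a\rangle_\mu(\Theta_j)$. It is the sum of the convex, $L$-smooth function $F-\frac\mu2\|\cdot\|^2$ and a known convex function that separates over columns. After $T$ gradient rounds, FISTA (Beck & Teboulle, 2009, Theorem 4.4) returns $X$ with
$$R(X)-\min R\le\frac{2L\|\Theta^0-\tilde\Theta\|^2}{(T+1)^2},$$
where $\tilde\Theta$ minimizes $R$. Since $F(\tilde\Theta)\le\min F+d\|a\|_\infty$, strong convexity gives $\|\Theta^0-\tilde\Theta\|^2\le4(\Delta+d\|a\|_\infty)/\mu$. The stated number of rounds therefore gives $R(X)\le\min R+\varepsilon d/2$.

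For each $j$, take a random column with mean $X_j$ that attains $\langle b\rangle_L(X_j)$ within $\varepsilon/2$. Some point $\hat\Theta_j$ of its support satisfies
$$\langle\nabla F(X)_j,\hat\Theta_j-X_j\rangle+\tfrac L2\|\hat\Theta_j-X_j\|^2+b(\hat\Theta_j)\le\langle b\rangle_L(X_j)+\varepsilon/2.$$
Sum over $j$, and use smoothness and $\langle b\rangle_L\le\langle a\rangle_\mu$. This gives $F(\hat\Theta)+\sum_jb(\hat\Theta_j)\le R(X)+\varepsilon d/2$. Since $\langle a\rangle_\mu\le a$, we obtain $\mathrm{Gap}\le\varepsilon d$.

**(b)** Choose $\xi$ and $\zeta>0$ with $\langle b\rangle_L(\xi)\ge\langle a\rangle_\mu(\xi)+5\zeta$. Let $Lz$ be a subgradient of $\langle b\rangle_L+\frac L2\|\cdot\|^2$ at $\xi$. Then, for every $u\in\mathbb R^M$,
$$b(u)+\tfrac L2\|u-z\|^2\ge\Gamma:=\langle b\rangle_L(\xi)+\tfrac L2\|\xi-z\|^2.$$
Choose $\Xi$ attaining $\langle a\rangle_\mu(\xi)$ within $\zeta$. Apply Lemma 7 with $\gamma\le\zeta/\Gamma$, and apply Hoeffding's inequality to $\sum_ja(P_j)$. With probability $1-e^{-\Omega(d)}$,
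$$F^P(\hat\Theta)+\sum_jb(\hat\Theta_j)\ge\frac{\Gamma d}{1+\gamma}\ge(\Gamma-\zeta)d,$$
$$F^P(P)+\sum_ja(P_j)\le\Big(\tfrac L2\|\xi-z\|^2+\langle a\rangle_\mu(\xi)+3\zeta\Big)d\le(\Gamma-2\zeta)d.$$
Hence $\mathrm{Gap}\ge\zeta d$, and averaging over $P$ gives a fixed instance.

Finally, $F^P(0)\le Q(0)=O(d)$. At the matrix with all columns equal to $\xi$, the loss is nonnegative and the squared gradient norm is $O(d)$. Strong convexity gives $\min F^P\ge-O(d)$, so $\Delta=O(d)$. □

### C.2 Proof of Corollary 1

Average $\lceil\kappa\rceil$ independent copies of a random column. This keeps its mean and divides its variance by $\lceil\kappa\rceil$. Because $\chi$ is subadditive and scale invariant, it multiplies $\mathbb E\chi$ by at most $\lceil\kappa\rceil$. Hence $\langle\lambda'\chi\rangle_L\le\langle\lambda\chi\rangle_\mu$ whenever $\lambda'\le\lambda/\lceil\kappa\rceil$.

For the converse, let $H$ be the convex envelope of $\chi+\frac12\|\cdot\|^2$. Connectivity gives $\chi(u)\ge1$ when $u^\perp\ne0$, so $\chi(u)+\frac12\|u\|^2\ge\sqrt2\|u^\perp\|$ for all $u$. The right side is convex, so it also bounds $H$ from below. Since $H(0)=0$, the limit $h=\lim_{t\downarrow0}H(te)/t$ exists and lies in $(0,\infty)$.

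Rescaling gives $\langle\lambda\chi\rangle_\mu(\xi)=\lambda\langle\chi\rangle_1(\sqrt{\mu/\lambda}\,\xi)$. Therefore, as $t\downarrow0$,
$$\langle\lambda\chi\rangle_\mu(te)=\big(h\sqrt{\lambda\mu}+o(1)\big)t,\qquad\langle\lambda'\chi\rangle_L(te)=\big(h\sqrt{\lambda'L}+o(1)\big)t.$$
If $\lambda'>\lambda/\kappa$, the second quantity is larger for small $t$, so case (b) holds. □

## D DISCUSSION OF LIMITATIONS AND FUTURE WORK

The upper bounds use exact gradients, exact network sums and known curvature constants. They do not cover general neural network losses, and we report no experiments. Theorem 3 counts oracle calls, and its $M$-dimensional column subproblems may be expensive for large $M$. The lower bounds are worst-case and use non-quadratic losses. We leave open whether the same exact threshold holds for least squares, and what the optimal sample complexity is with stochastic gradients.
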